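# Multi-Task Pretraining with SGD Learns Deep ReLU Representations in Polynomial Time under Every Input Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for gradient-based multi-task pretraining mostly concern a shared linear subspace and Gaussian inputs. For shared nonlinear networks, the usual guarantees assume that empirical risk minimization is solved exactly. We give a polynomial-time guarantee in which the shared representation is a ReLU network of any width and any constant depth, with arbitrary bounded weights, and the input distribution is arbitrary on the unit ball. Each example carries one noisy label from one task. The tasks must be diverse in their thresholds. This holds, for example, if each task is a copy of the network with a few re-tuned biases and a head on the last layer only. The learner is one two-layer ReLU network whose predictions are fed back as inputs, trained by online SGD. After pretraining, every neuron of the shared network is approximately an affine function of the learner's outputs, so downstream tasks reduce to linear regression. The proof shows that SGD makes the residuals orthogonal to quadratic functions of the input and the predictions, and that this gives a conservation law for the error across frequencies. Conversely, under a standard cryptographic assumption, $s^{1-\delta}$ tasks do not suffice for any efficient algorithm, where $s$ is the number of neurons.

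## 1 Introduction

Networks pretrained on many tasks acquire features that make new tasks easy. Collins et al. [1] asked why gradient-based training finds these features and what the number of tasks contributes. They answered both questions for tasks that depend on the signs of $r$ orthonormal projections of a Gaussian input. In that model, one gradient step on about $2^{2r}d$ tasks recovers the span of the projections.

The representation recovered there is linear, and the analysis relies on Gaussian identities. The statistical theory of transfer [2–5] allows deep networks and general input distributions, but provides no efficient algorithm for them. There is a good reason for this gap. For a single task, one hidden layer is already cryptographically hard to learn [6, 7]. An efficient algorithm must therefore use the other tasks to save computation as well as samples.

We show that SGD does so. Our contributions are as follows.

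- **Deep representation learning for every input distribution.** The tasks share a ReLU network and satisfy a threshold-diversity condition (Assumption 2.1). We prove that online SGD on a two-layer ReLU network with recycled predictions learns all neurons of all layers (Theorem 3.2). At constant depth, the number of tasks, the sample size and the running time are polynomial in all parameters, including the inverse accuracy. The weights need no rank, separation, sign or sparsity condition.

- **Generalization guarantees.** Any downstream task that is a linear combination of the shared neurons, with any biases, is learned by a linear head (Theorem 3.3). The same algorithm handles the sparse parity tasks of [1] without Gaussianity, with $2^{O(r)}$ downstream samples (Proposition 3.4).

- **Negative results.** For a family of networks covered by these theorems, no polynomial-time algorithm succeeds with $s^{1-\delta}$ tasks. None succeeds with any number of tasks if only the last-layer heads vary (Theorem 3.5).

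**Notations.** We write $\sigma(t)=\max(t,0)$, and $\operatorname{clip}$ for projection onto $[-1,1]$. Both act coordinatewise. The symbol $\|\cdot\|$ is the Euclidean or operator norm. For a function $\varphi$ on $[-B,B]$, $\|\varphi\|_{C^2}$ is the largest of the sup norms of $\varphi,\varphi',\varphi''$. Logarithms are natural, and $C$ is an absolute constant that may change between occurrences.

### 1.1 Related Work

**Single-task learning with neural networks.** Under Gaussian inputs, one hidden layer is learnable in polynomial time if the weights are nondegenerate [8], or if the output weights are positive and there are no biases [9, 10]. The general case is hard [7], and deeper networks stay hard under smoothing of their parameters [11]. For arbitrary input distributions, kernel methods take time exponential in $1/\varepsilon$ [12].

**Multitask feature learning.** Sharp rates and efficient algorithms are known for shared linear subspaces [13, 14]. Algorithms for two-layer networks with many outputs [15, 16] observe all outputs on the same input. Their polynomial-time guarantees for growing width need full-rank weights and Gaussian or symmetric inputs.

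The closest result is due to Daniely [17], in a line going back to Rivest and Sloan [18]. He shows that layerwise training of a residual network learns hierarchies of labels, each a polynomial threshold function of earlier ones. His examples include random majorities of the gates in each layer of a circuit. His theorem allows polynomial depth, which ours does not. However, every example must come with all its labels, without noise, and the labels themselves must form the hierarchy. In our setting each input has one noisy label, the hierarchy consists of unobserved real-valued neurons, and every task may depend on the entire network.

**Calibration and recycling.** Feeding predictions back as inputs, and differentiating only the last of a random number of passes, is the recycling procedure of AlphaFold [19]. Our Proposition 3.1 is a low-degree multicalibration guarantee [20, 21]. Its proof adapts defensive forecasting [22], in the form of Farina and Perdomo [23], in which a no-regret iteration replaces a fixed-point computation. We observe that SGD with recycling carries out that scheme. Calibration was used to learn a single neuron in [24]. Our main new step is Lemma A.5, which turns quadratic calibration on diverse tasks into recovery of hidden neurons.

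## 2 Formulation

### 2.1 Pretraining tasks and data generating model

Inputs are drawn from an unknown distribution $\mathcal D$ on the unit ball of $\mathbb R^d$. The shared representation is an unknown network with pre-activations
$$u^1(x)=V_1x+b_1,\qquad u^\ell(x)=V_\ell\,\sigma(u^{\ell-1}(x))+b_\ell\quad(2\le\ell\le D).$$
It has $s$ neurons in total, and $u_j$ denotes the pre-activation of neuron $j$. Let $B\ge2$ bound the Euclidean norms of the rows of $V_1$, the absolute values of the biases, and $|u_j(x)|$ on the support of $\mathcal D$. Let $\Gamma\in[1,B]$ bound the $\ell_1$ norms of the rows of $V_2,\dots,V_D$.

Tasks $\tau_1,\dots,\tau_T$ are drawn independently from a distribution $\mathcal T$. An example of task $\tau$ is a pair $(x,y)$ with $x\sim\mathcal D$ and $y\in[-1,1]$. We write $f_\tau(x)=\mathbb E[y\mid x,\tau]$ and $f_t=f_{\tau_t}$. The label noise is otherwise arbitrary.

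The diversity assumption of [1] implies that every function of the $r$ shared signs is a weighted average of tasks. We ask the same for smooth functions of one pre-activation at a time.

**Assumption 2.1 (Threshold diversity).** There is $R\ge1$ with the following property. For each neuron $j$ there is a linear map sending $\varphi\in C^2([-B,B])$ to a number $c^0_\varphi$ and a measurable weight $c_\varphi(\tau)$, both bounded in absolute value by $R\|\varphi\|_{C^2}$, such that on the support of $\mathcal D$
$$\varphi(u_j(x))=c^0_\varphi+\mathbb E_{\tau\sim\mathcal T}\big[c_\varphi(\tau)f_\tau(x)\big].\tag{1}$$

The learner knows none of these weights. The tasks may also contain arbitrary components unrelated to the network. The following examples are verified in Appendix D.

**Example 1: Task-specific heads and biases.** Let
$$f_\tau(x)=\sum_j a_j\,\sigma(u_j(x)-\beta_j),$$
where $\beta$ is uniform on $[-2B,2B]^s$ and independent of $a$. Suppose $\|a\|_1\le1/(3B)$, which normalizes the labels, and $\mathbb E|a_j|\ge\kappa$ for all $j$. Then $R=4B/\kappa$. For $D=1$, the tasks are two-layer ReLU networks with a common weight matrix, whose width may far exceed $d$.

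**Example 2: Binary classification.** Let $y=G(\operatorname{sign}(u(x)-\beta))$, where $\beta$ is uniform on $[-B,B]^s$ and $G$ is an independent random Boolean function. If $G$ satisfies the diversity assumption of [1], then $R=2^sB$. This extends their model by letting the thresholds vary. If $s$ is odd and $G$ is a majority with uniformly random signs, then $R=\sqrt{2s}\,B$.

**Example 3: Heads on the last layer only.** Put $S_\ell=(4\Gamma)^{\ell-1}B$. A task copies the network and shifts each bias independently with probability $1/s$. A shift in layer $\ell$ is uniform on $[-2S_\ell,2S_\ell]$. The task then applies a head $a$ to the last layer. The head is independent of the shifts, with $\|a\|_1\le1/(3S_D)$ and $\mathbb E|a_j|\ge\kappa$. This is a sparse version of bias-only fine-tuning [25].

For $\gamma\le1$, call a neuron *$\gamma$-connected* if it is joined to the last layer by a path whose weights all have absolute value at least $\gamma$. Every such neuron satisfies (1) with $R=(sB/\gamma)^{O(D)}/\kappa$. Thus no task has to read an intermediate layer.

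### 2.2 Learning model and loss

The learner is a two-layer ReLU network with shared weights $W\in\mathbb R^{m\times p}$, where $p=1+d+T$. Its task-specific heads $a_1,\dots,a_T\in\mathbb R^m$ are the rows of a matrix $A$. Write $\Phi(z)=\sigma(Wz)/\sqrt m$.

On input $x$, the network repeatedly revises a vector of predictions for all tasks:
$$h^0=0,\qquad z^k=\big(1,\;x,\;h^k/\sqrt T\big),\qquad h^{k+1}=\operatorname{clip}\big(h^k+A\Phi(z^k)\big).\tag{2}$$
Note that $1\le\|z^k\|\le\sqrt3$. The prediction for task $t$ at pass $k$ is $\hat y^k=h^k_t+a_t^\top\Phi(z^k)$, and its loss is $\frac12(y-\hat y^k)^2$.

### 2.3 Algorithm

**Representation learning phase.** Set $A_0=0$. Draw $W_0$ with independent standard Gaussian entries, redrawing until $\|W_0\|\le3\sqrt m$. Fix an integer $n$ and the step size $\eta=1/n$. For $i=0,\dots,N-1$, where $N=nT$:

1. Draw a uniform task $t\in\{1,\dots,T\}$, a fresh example $(x,y)$ of that task, and a uniform $k\in\{0,\dots,n-1\}$.
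2. Compute $z^k$ by (2), using $(W_i,A_i)$.
3. Take a gradient step on $\frac12(y-\hat y^k)^2$ in both $W$ and $a_t$, treating $h^k$ and $z^k$ as constants.

Each task supplies $n$ examples on average. At the end, draw $I\in\{0,\dots,N-1\}$ and $k\in\{0,\dots,n-1\}$ uniformly. The learned representation is $h(x)=h^k(x)$, computed with $(W_I,A_I)$. We write
$$z(x)=(1,x,h(x)/\sqrt T),\qquad \bar h(x)=(1,h(x)/\sqrt T).$$
The training loop takes $O(n^2Tmp)$ arithmetic operations.

**Downstream evaluation phase.** We freeze $h$ and fit a linear head on $\bar h$ by projected SGD on the squared loss, returning the averaged iterate.

## 3 Theoretical Results

**Feature learning guarantees.** We first describe what SGD achieves on completely arbitrary tasks.

**Proposition 3.1 (Calibration).** *Fix any $T$ tasks. Let $n\ge2500$ and $m\ge n(d+T^3)$. For every $c\in[-1,1]^T$ and all unit vectors $v,v'\in\mathbb R^p$,*
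$$\left|\mathbb E\left[\frac{(v^\top z)(v'^\top z)}{\|z\|}\cdot\frac1T\sum_{t=1}^Tc_t\big(f_t(x)-h_t(x)\big)\right]\right|\le\frac C{\sqrt n}.$$
*Here $z=z(x)$, and the expectation is over pretraining and a fresh $x\sim\mathcal D$.*

For one task this property says little, since the zero predictor has it whenever the task is pseudorandom. For diverse tasks it forces the whole network to be learned.

**Theorem 3.2 (Representation Learning).** *Suppose Assumption 2.1 holds. Let $J\ge2$ be an integer, and take*
$$n,\,T\ge R^6B^4J^{12},\qquad m\ge n(d+T^3).$$
*For every neuron $j$ and every $b\in[-B,B]$ there is a vector $w_{j,b}$ with $\|w_{j,b}\|\le6RBJ$ such that*
$$\Big(\mathbb E\big[(\sigma(u_j(x)-b)-w_{j,b}^\top\bar h(x))^2\big]\Big)^{1/2}\le\varepsilon_J:=\frac{CB\,(4\Gamma\log J)^{D-1}}{J}.$$
*The vector $w_{j,b}$ depends on the sampled tasks but not on the training run. The expectation is over the tasks, pretraining and $x\sim\mathcal D$.*

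For constant $D$, error $\varepsilon$ needs only $J=\tilde O(B\Gamma^{D-1}/\varepsilon)$. The number of tasks and samples is then polynomial in $R,B,1/\varepsilon$, and the running time is also polynomial in $d$. The width of the shared network enters only through $R$ and the norm bounds.

**Downstream performance.** Consider a downstream task with inputs from $\mathcal D$, labels in $[-1,1]$ and regression function
$$f^*(x)=a^*_0+\sum_i a^*_i\,\sigma(u_{j_i}(x)-b^*_i),\qquad |b^*_i|\le B,\qquad\sum_{i\ge0}|a^*_i|\le M,$$
where $M\ge1$. This includes every linear head on the last layer.

**Theorem 3.3 (End-to-End Guarantee).** *In the setting of Theorem 3.2, put $\rho=6MRBJ$. Projected SGD over the ball of radius $\rho$, with $N'$ downstream examples, returns a predictor $\hat f$ with*
$$\mathbb E\big[(\hat f(x)-f^*(x))^2\big]\le M^2\varepsilon_J^2+7\rho^2/\sqrt{N'}.$$

The model of [1] fixes all thresholds at zero, so it does not satisfy Assumption 2.1. Proposition 3.1 still covers its sparse parity example.

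**Proposition 3.4 (Sparse parities).** *Let each task be a parity $\chi_S(x)=\prod_{j\in S}\operatorname{sign}(\mu_j^\top x)$ with $S\subseteq\{1,\dots,r\}$. Suppose $\|\mu_j\|\le B$ and $\Pr(|\mu_j^\top x|\le t)\le t$ for all $t>0$. Suppose each $S$ occurs in at least a fraction $2^{-r-1}$ of the tasks. With $n,m$ as in Proposition 3.1, every Boolean function of the $r$ signs has root mean square distance at most $2^{O(r)}(B^2/n)^{1/8}$ from a linear function of $\bar h$ of norm $2^{O(r)}$.*

The frequency condition holds with high probability for $T\ge Cr2^r$ uniformly random parities. Gaussian inputs rescaled to the unit sphere satisfy the other condition with $\|\mu_j\|=\sqrt d$, for $d\ge3$. At constant accuracy, $2^{O(r)}$ downstream examples then suffice. The corresponding bound in [1], for a different downstream input distribution, is $\exp(\tilde O(r^5))$.

**Remark (Where features are learned).** The matrix $W$ moves little. However, once (2) is unrolled, the trained heads $A$ lie between consecutive ReLU layers. The features $\Phi(z^k(x))$ are therefore deep, learned functions of $x$.

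**Remark (Limitations).** The exponents are large, and each task needs polynomially many examples, whereas [1] allows very few. Gradients are not propagated through earlier passes. In the examples, thresholds vary over the whole range of each pre-activation.

### 3.1 Negative Results

Assume there are pseudorandom functions on $\{\pm1\}^d$ computed by constant-depth threshold circuits of polynomial size, with polynomially bounded integer weights, efficiently constructible from the key. Naor and Reingold [26] obtain such functions from the decisional Diffie–Hellman assumption.

**Theorem 3.5.** *Under this assumption, for every $\delta\in(0,1)$ there is a distribution over constant-depth networks with $s,B\le\operatorname{poly}(d)$ and a single last-layer neuron, with activation $g(x)\in\{0,1\}$, such that the following holds. Inputs are uniform on $\{\pm d^{-1/2}\}^d$, and tasks are noiseless and drawn as in Example 3 with $a=1/(3S_D)$.*

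1. *The algorithm of Section 2.3 learns the downstream task $g$ to error $\varepsilon$ with $\operatorname{poly}(d,1/\varepsilon)$ tasks, samples and time.*
2. *Given examples from $T\le s^{1-\delta}$ tasks and from $g$, no polynomial-time algorithm predicts $g$ on a fresh input with probability above $\frac12+o(1)$.*
3. *If the biases are never shifted, the same impossibility holds for every $T$.*

So the number of tasks needed for efficient learning is polynomially related to the number of shared neurons.

## 4 Proof Sketch

**Step 1: Recycling keeps the heads small.** An SGD step increases $\|A\|_F^2$ by about $\eta$ times the amount by which the sampled pass reduces the squared error. These reductions telescope over the $n$ passes, so their average is at most $1/n$. On the other hand, $A_N$ is the sum of all past products of residuals and features. Since $A_N$ stays small, the residuals are nearly orthogonal to the features, which approximate quadratic functions of $z$ up to a positive weight.

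**Step 2: The error is conserved across frequencies.** Fix a neuron $u$, and suppose it is approximated by a linear function $\hat u$ of $z$. By (1), $g_\theta=e^{\mathrm i\theta u}$ is a weighted average of tasks. Let $\hat g_\theta$ be the same average of the predictions, and put $e_\theta=g_\theta-\hat g_\theta$. Then
$$\partial_\theta e_\theta=\mathrm i\hat u\,e_\theta+\mathrm i(u-\hat u)g_\theta+\big(\mathrm i\hat u\,\hat g_\theta-\partial_\theta\hat g_\theta\big).\tag{3}$$
The first term rotates $e_\theta$ without changing its norm. The second has the size of $u-\hat u$. The third is quadratic in $z$, so it is nearly orthogonal to $e_\theta$. Since $g_0=1$ is trivial to predict, the error stays small up to polynomially large frequencies. This avoids the exponential cost of approximating $e^{\mathrm i\theta u}$ by a polynomial in $x$.

**Step 3: Induction over layers.** A Fourier series expresses $\sigma(u)$ through the $g_\theta$. Hence the pre-activations of the next layer are approximately linear in $z$, and Step 2 applies again. This induction occurs only in the analysis. The algorithm never identifies a neuron or a layer.

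## 5 Conclusion

Diversity of thresholds across tasks lets online SGD learn constant-depth ReLU representations under any input distribution in polynomial time, including representations that are cryptographically hard to learn from few tasks. It remains open whether this algorithm can be adapted to a constant number of examples per task, and whether the factor $(\log J)^{D-1}$ can be removed.

## References

[1] L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari, S. Shakkottai. Provable multi-task representation learning by two-layer ReLU neural networks. arXiv:2307.06887.

[2] J. Baxter. A model of inductive bias learning. JAIR, 2000.

[3] A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. JMLR, 2016.

[4] S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. ICLR, 2021.

[5] N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: the importance of task diversity. NeurIPS, 2020.

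[6] A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS, 2009.

[7] S. Li, I. Zadik, M. Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477.

[8] P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. arXiv:2107.10209.

[9] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[10] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

[11] A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. arXiv:2302.07426.

[12] S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. COLT, 2017.

[13] T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

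[14] S. Ding, F. Du, C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473.

[15] A. Bakshi, R. Jayaram, D. Woodruff. Learning two layer rectified neural networks in polynomial time. COLT, 2019.

[16] R. Ge, R. Kuditipudi, Z. Li, X. Wang. Learning two-layer neural networks with symmetric inputs. ICLR, 2019.

[17] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455.

[18] R. Rivest, R. Sloan. Learning complicated concepts reliably and usefully. AAAI, 1988.

[19] J. Jumper et al. Highly accurate protein structure prediction with AlphaFold. Nature, 2021.

[20] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML, 2018.

[21] P. Gopalan, M. Kim, M. Singhal, S. Zhao. Low-degree multicalibration. COLT, 2022.

[22] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

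[23] G. Farina, J. C. Perdomo. Defensive generation. arXiv:2602.21390. See also arXiv:2604.19592.

[24] A. Gollakota, P. Gopalan, A. Klivans, K. Stavropoulos. Agnostically learning single-index models using omnipredictors. NeurIPS, 2023.

[25] E. Ben Zaken, Y. Goldberg, S. Ravfogel. BitFit: simple parameter-efficient fine-tuning for transformer-based masked language-models. ACL, 2022.

[26] M. Naor, O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. JACM, 2004.

[27] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[28] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

## A Proofs of Proposition 3.1 and Theorem 3.2

### A.1 Analysis of SGD

In this subsection the tasks are fixed, $n\ge2500$ and $m\ge n(d+T^3)$. In particular $p/m\le2/n$. Write $\Phi_i$ for the feature map with weights $W_i$.

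**Lemma A.1.** *For all $i\le N$ and $\|z\|\le\sqrt3$, we have $\|\Phi_i(z)\|\le7$ and $\|\Phi_i(z)-\Phi_0(z)\|\le C/n$.*

*Proof.* We show by induction that $\|W_i-W_0\|_F\le2500\,T^3/\sqrt m$, which is at most $\sqrt m$. While this holds, $\|W_i\|\le4\sqrt m$, so $\|\Phi_i(z)\|\le4\sqrt3\le7$.

The head update is
$$a_t\leftarrow(\mathrm{Id}-\eta\Phi\Phi^\top)a_t+\eta(y-h_t^k)\Phi.$$
Since $49\eta\le1$, it increases $\|a_t\|$ by at most $14\eta$. Thus $\|a_t\|\le14T$ and $|y-\hat y^k|\le100T$ up to the current step.

Each update of $W$ therefore has Frobenius norm at most $\eta\cdot100T\cdot14T\cdot\sqrt{3/m}$. Summing over at most $N=T/\eta$ steps closes the induction. The second claim follows because $\sigma$ is 1-Lipschitz and $T^3/m\le1/n$. ∎

Let $t_i,y_i,z_i,\hat y_i$ be the quantities used at step $i$. Let $\Delta_i=a_{t_i}^\top\Phi_i(z_i)$ be the proposed correction at that step, computed before the update.

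**Lemma A.2.** *We have $\mathbb E\|A_N\|_F^2\le393\,T/n$ and $\frac1N\sum_i\mathbb E\Delta_i^2\le786/n$.*

*Proof.* Fix the parameters and $(t,x,y)$, and put $\Delta^k=\hat y^k-h_t^k$. Clipping cannot increase the distance to $y\in[-1,1]$, so
$$(y-h_t^{k+1})^2\le(y-\hat y^k)^2=(y-h_t^k)^2-2(y-\hat y^k)\Delta^k-(\Delta^k)^2.$$
Sum over $0\le k<n$ and use $h^0=0$. Since the sampled pass is uniform and independent of everything else,
$$\mathbb E\big[2(y_i-\hat y_i)\Delta_i+\Delta_i^2\big]\le1/n.\tag{4}$$

By Lemma A.1 and $(y_i-\hat y_i)^2\le8+2\Delta_i^2$,
$$\|A_{i+1}\|_F^2\le\|A_i\|_F^2+2\eta(y_i-\hat y_i)\Delta_i+49\eta^2(8+2\Delta_i^2).$$
Using (4) and $98\eta\le\frac12$ gives
$$\mathbb E\|A_{i+1}\|_F^2+\tfrac\eta2\,\mathbb E\Delta_i^2\le\mathbb E\|A_i\|_F^2+393/n^2.$$
Summing over $i$ proves both claims. ∎

**Lemma A.3.** *Let $v,v'$ be unit vectors and $\psi(z)=(v^\top z)(v'^\top z)/\|z\|$. There is $q\in\mathbb R^m$, a function of $W_0$, with*
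$$\mathbb E\|q\|^2\le C,\qquad\mathbb E\sup_{1\le\|z\|\le\sqrt3}\big|q^\top\Phi_0(z)-\psi(z)\big|\le C/\sqrt n.$$

*Proof.* The event $\|W_0\|\le3\sqrt m$ has probability at least $1-e^{-m/2}\ge\frac12$. Conditioning on it at most doubles nonnegative expectations, so we may take the rows $w_l$ of $W_0$ to be independent standard Gaussians.

Let $H(w)=\sqrt{2\pi}\,[(v^\top w)(v'^\top w)-v^\top v']$ and $q_l=H(w_l)/\sqrt m$. Then $\mathbb E\|q\|^2=\mathbb EH^2\le4\pi$.

Put $G=w^\top z/\|z\|$. We have
$$\mathbb E[H(w)\mid G]=\sqrt{2\pi}\,\frac{(v^\top z)(v'^\top z)}{\|z\|^2}(G^2-1),\qquad\mathbb E[(G^2-1)\sigma(G)]=\frac1{\sqrt{2\pi}}.$$
Hence $\mathbb E[H(w)\sigma(w^\top z)]=\psi(z)$, and $q^\top\Phi_0(z)$ is an empirical mean of this quantity.

Symmetrization and the contraction inequality [27, Theorem 4.12] bound the expected supremum by
$$4\sqrt3\;\mathbb E\Big\|\frac1m\sum_l\epsilon_l|H(w_l)|\,w_l\Big\|\le C\sqrt{\frac{\mathbb E[H(w)^2\|w\|^2]}m}\le C\sqrt{p/m},$$
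where the $\epsilon_l$ are independent random signs. ∎

**Proof of Proposition 3.1.** Take $\psi$ and $q$ from Lemma A.3. Summing the head updates and using $\eta N=T$ gives
$$\frac1N\sum_i c_{t_i}(y_i-\hat y_i)\,q^\top\Phi_i(z_i)=\frac{c^\top A_Nq}{T}.$$
Since $\|c\|\le\sqrt T$, Lemma A.2 and Cauchy–Schwarz bound the expected absolute value of the right side by $C/\sqrt n$.

Let $h_{(i)}=\hat y_i-\Delta_i$ be the recycled prediction for task $t_i$. First replace $y_i-\hat y_i$ by $y_i-h_{(i)}$ on the left. The expected change is at most $\frac7N\sum_i\mathbb E[|\Delta_i|\|q\|]\le C/\sqrt n$.

Next replace $q^\top\Phi_i(z_i)$ by $\psi(z_i)$. Since $|y_i-h_{(i)}|\le2$, Lemmas A.1 and A.3 bound the expected change by $C/\sqrt n$. Therefore
$$\Big|\frac1N\sum_i\mathbb E\big[c_{t_i}(y_i-h_{(i)})\psi(z_i)\big]\Big|\le C/\sqrt n.$$

Given the current parameters, the input and the pass, the task $t_i$ is uniform, and the label has conditional mean $f_{t_i}(x)$. Averaging over $i$ is the same as drawing $I$. So the last expression is the expectation in the proposition. ∎

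### A.2 From calibration to features

From now on expectations also include the draw of the tasks. For complex random variables define
$$\langle F,G\rangle=\mathbb E\big[F\overline G/\|z\|\big],\qquad\|F\|_*=\langle F,F\rangle^{1/2}.$$
Then $\|F\|_*^2\le\mathbb E|F|^2\le\sqrt3\,\|F\|_*^2$.

A *linear form of size $\rho$* is a variable $v^\top z$ with $\|v\|\le\rho$. A *test of size $\rho$* is a finite sum $\sum_l(v_l^\top z)(v_l'^\top z)$ with $\sum_l\|v_l\|\|v'_l\|\le\rho$. The vectors may be complex and may depend on the sampled tasks, but on no other randomness. Linear forms are tests of the same size, because the first coordinate of $z$ is 1.

Fix a neuron with pre-activation $u$. Extend the map in Assumption 2.1 to complex $\varphi$ by linearity. Its bound is preserved, as one sees by multiplying $\varphi$ by a phase and taking real parts. Define
$$\mathsf P\varphi=c^0_\varphi+\frac1T\sum_t c_\varphi(\tau_t)h_t(x),\qquad e(\varphi)=\varphi(u)-\mathsf P\varphi.$$
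Then $\mathsf P\varphi$ is a linear form of size $2R\|\varphi\|_{C^2}$ that involves only $\bar h$. It is real when $\varphi$ is real.

**Lemma A.4.** *There is $\alpha=C(n^{-1/2}+T^{-1/2})$ such that every $\varphi$ and every test $Q$ of size $\rho$ satisfy*
$$|\langle e(\varphi),Q\rangle|\le\alpha R\,\|\varphi\|_{C^2}\,\rho.$$

*Proof.* By (1),
$$e(\varphi)=\frac1T\sum_tc_\varphi(\tau_t)(f_t-h_t)+\xi,\qquad\xi=\mathbb E_\tau[c_\varphi(\tau)f_\tau]-\frac1T\sum_tc_\varphi(\tau_t)f_t.$$
For the first term, condition on the tasks and apply Proposition 3.1 to real and imaginary parts. For the second, independence of the tasks gives $\mathbb E|\xi|^2\le R^2\|\varphi\|_{C^2}^2/T$, and $|Q|/\|z\|\le\sqrt3\rho$ pointwise. ∎

Put $\varphi_\theta(t)=e^{\mathrm i\theta t}$ and $[\theta]=\max(1,|\theta|)$.

**Lemma A.5 (Conservation across frequencies).** *Let $\hat u$ be a real linear form of size $U\ge2B$ with $\|u-\hat u\|_*\le\delta$. Then for all real $\theta$,*
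$$\|e(\varphi_\theta)\|_*\le|\theta|\,\delta+\sqrt{12\,\alpha R^2U\,[\theta]^5}.$$

*Proof.* By conjugation, assume $\theta\ge0$. Let $\dot\varphi_\vartheta(t)=\mathrm it\,e^{\mathrm i\vartheta t}$. For $0\le\vartheta\le\theta$,
$$\|\varphi_\vartheta\|_{C^2}\le[\theta]^2,\qquad\|\dot\varphi_\vartheta\|_{C^2}\le2B[\theta]^2.$$

The curve $\vartheta\mapsto\varphi_\vartheta$ is continuously differentiable in $C^2$, and $e(\cdot)$ is a bounded linear map into bounded random variables. So $e_\vartheta=e(\varphi_\vartheta)$ is continuously differentiable, and as in (3),
$$\partial_\vartheta e_\vartheta=\mathrm i\hat u\,e_\vartheta+\mathrm i(u-\hat u)e^{\mathrm i\vartheta u}+Q_\vartheta,\qquad Q_\vartheta=\mathrm i\hat u\,\mathsf P\varphi_\vartheta-\mathsf P\dot\varphi_\vartheta.$$

We pair each term with $e_\vartheta$.

- Since $\hat u$ is real, $\operatorname{Re}\langle e_\vartheta,\mathrm i\hat ue_\vartheta\rangle=0$.
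- The second term has norm at most $\delta$, so it contributes at most $\delta\|e_\vartheta\|_*$.
- The test $Q_\vartheta$ has size $2R[\theta]^2(U+2B)\le4RU[\theta]^2$. By Lemma A.4 it contributes at most $\zeta:=4\alpha R^2U[\theta]^4$.

Thus $E(\vartheta)=\|e_\vartheta\|_*^2$ satisfies $E'\le2\delta\sqrt E+2\zeta$.

The variable $e_0=1-\mathsf P\varphi_0$ is itself a linear form of size $3R$. Lemma A.4 therefore gives $E(0)\le3\alpha R^2\le\zeta$. It follows that
$$E(\vartheta)\le Y(\vartheta):=3\zeta[\theta]+2\delta\int_0^\vartheta\sqrt E.$$
Since $(\sqrt Y)'=\delta\sqrt{E/Y}\le\delta$, we obtain $\sqrt{E(\theta)}\le\sqrt{3\zeta[\theta]}+\delta\theta$. ∎

**Lemma A.6.** *Let $|b|\le B$, $J\ge2$ and $\theta_\nu=\pi\nu/(2B)$. There is a real function $F=\sum_{|\nu|\le J}\lambda_\nu\varphi_{\theta_\nu}$ such that $|F(t)-\sigma(t-b)|\le B/J$ on $[-B,B]$ and*
$$\sum_\nu|\lambda_\nu||\theta_\nu|\le4\log J,\qquad\|F\|_{C^2}\le\sum_\nu|\lambda_\nu|[\theta_\nu]^2\le3BJ.$$

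*Proof.* Reflect $\sigma(t-b)$ about $t=B$ and extend it with period $4B$. Its second derivative is the periodic measure with masses $1,-2,1$ at $b,B,2B-b$. So its Fourier coefficients satisfy $|\lambda_0|\le2B$ and
$$|\lambda_\nu|\le\frac1{B\theta_\nu^2}=\frac{4B}{\pi^2\nu^2}\qquad(\nu\ne0).$$
Let $F$ be the partial sum over $|\nu|\le J$. The tail is at most $8B/(\pi^2J)$. The first sum in the statement is at most $\frac4\pi(1+\log J)\le4\log J$. The second is at most $2B+4B/3+2J/B\le3BJ$. ∎

### A.3 Full result

**Proof of Theorem 3.2.** The hypotheses give $n\ge2^{16}$, so the lemmas above apply. They also give
$$\sqrt\alpha\le C/(R^{3/2}BJ^3).\tag{5}$$

For neuron $j$ and bias $b$, take $F$ from Lemma A.6 and define $w_{j,b}$ by $w_{j,b}^\top\bar h=\mathsf PF$. Then $\|w_{j,b}\|\le6RBJ$. Let $\mathcal E_\ell$ be the supremum of $\|\sigma(u_j-b)-w_{j,b}^\top\bar h\|_*$ over neurons $j$ in layer $\ell$ and over $|b|\le B$. Put $\mathcal E_0=0$ and $U=7RB^2J$.

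For a neuron in layer 1, take $\hat u_j=u_j$. For a neuron in layer $\ell\ge2$, take
$$\hat u_j=\sum_{j'}(V_\ell)_{jj'}\,w_{j',0}^\top\bar h+(b_\ell)_j.$$
In both cases $\hat u_j$ is a real linear form of size $U$, and $\|u_j-\hat u_j\|_*\le\Gamma\mathcal E_{\ell-1}$.

Apply Lemmas A.5 and A.6, using linearity of $e(\cdot)$ and $[\theta_\nu]\le J$:
$$\begin{aligned}
\|\sigma(u_j-b)-\mathsf PF\|_*&\le\frac BJ+\sum_\nu|\lambda_\nu|\,\|e(\varphi_{\theta_\nu})\|_*\\
&\le\frac BJ+4\Gamma(\log J)\,\mathcal E_{\ell-1}+3BJ\sqrt{12\alpha R^2UJ}.
\end{aligned}$$
The last term is at most $CR^{3/2}B^2J^2\sqrt\alpha$, which is at most $CB/J$ by (5). Hence
$$\mathcal E_\ell\le4\Gamma(\log J)\,\mathcal E_{\ell-1}+CB/J.$$
Since $4\Gamma\log J\ge2$, this gives $\mathcal E_\ell\le CB(4\Gamma\log J)^{\ell-1}/J$. Passing from $\|\cdot\|_*$ to the unweighted norm costs a factor $3^{1/4}$. ∎

## B Proof of Downstream Guarantees

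**Proof of Theorem 3.3.** Define $w^*$ by
$$w^{*\top}\bar h=a_0^*+\sum_ia_i^*\,w_{j_i,b_i^*}^\top\bar h.$$
By Theorem 3.2 and the triangle inequality, $\|w^*\|\le\rho$ and $\mathbb E(w^{*\top}\bar h-f^*)^2\le M^2\varepsilon_J^2$.

Condition on pretraining. Since $\|\bar h\|\le\sqrt2$, the convex loss $(w^\top\bar h-y)^2$ has gradient norm at most $G=7\rho$ on the ball. Projected SGD from zero, with step size $\rho/(G\sqrt{N'})$ and averaging, has expected excess risk at most $\rho G/\sqrt{N'}$ over any point of the ball [28, Chapter 14].

The risk of a predictor is its mean squared distance to $f^*$ plus a constant. Comparing with $w^*$ and averaging over pretraining proves the claim. ∎

**Proof of Proposition 3.4.** The tasks are fixed here. Let $\hat h_S\in[-1,1]$ be the average of $h_t$ over the tasks equal to $\chi_S$. It is a linear form of size $2^{(r+1)/2}$. Put $e_S=\chi_S-\hat h_S$. By Proposition 3.1, every test $Q$ of size $\rho$ satisfies $|\langle e_S,Q\rangle|\le\alpha'\rho$, where $\alpha'=C2^r/\sqrt n$.

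For a singleton, $e_{\{j\}}\,\mu_j^\top x=|e_{\{j\}}|\,|\mu_j^\top x|$, because $|\hat h_{\{j\}}|\le1$. Test with $\mu_j^\top x$ and split according to whether $|\mu_j^\top x|\le t$. This gives
$$\|e_{\{j\}}\|_*^2\le4t+2\alpha'B/t.$$
Taking $t=\sqrt{\alpha'B}$ yields $\|e_{\{j\}}\|_*\le C(\alpha'B)^{1/4}$.

For $S'=S\cup\{j\}$ with $S$ nonempty and $j\notin S$, write
$$e_{S'}=(\chi_S\chi_{\{j\}}-\hat h_S\hat h_{\{j\}})+(\hat h_S\hat h_{\{j\}}-\hat h_{S'}).$$
The first bracket is at most $|e_S|+|e_{\{j\}}|$ in absolute value. The second is a test of size $2^{r+2}$. Pairing with $e_{S'}$ gives
$$\|e_{S'}\|_*\le\|e_S\|_*+\|e_{\{j\}}\|_*+\sqrt{2^{r+2}\alpha'}.$$

By induction, $\|e_S\|_*\le2^{O(r)}(B^2/n)^{1/8}$ for all nonempty $S$. The empty parity is the first coordinate of $\bar h$. Finally, every Boolean function of $r$ bits is a combination of parities whose coefficients have $\ell_1$ norm at most $2^{r/2}$. ∎

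## C Negative Results

**Proof of Theorem 3.5.** For integer $t$, the indicator of $t\ge1$ equals $\sigma(t)-\sigma(t-1)$. So the pseudorandom function $F_K(\sqrt d\,x)\in\{0,1\}$ is the activation of the single last neuron of a constant-depth ReLU network, with integer weights after the first layer. Pad the earlier layers with disconnected neurons, so that the widths depend only on $d$ and the total size is some $s_0\ge d$.

Place $L=\lceil s_0^{2/\delta}\rceil$ copies with independent keys side by side, and let $Z$ be the sum of their outputs. Its parity is
$$g=\sigma(Z)+2\sum_{l=1}^{L-1}(-1)^l\sigma(Z-l).$$
One more layer of $L$ neurons and a final neuron compute $g$. The network has $s=Ls_0+L+1\le3Ls_0$ neurons, and $B\le\operatorname{poly}(d)$.

*Part 1.* Consider the subnetwork of neurons having a path of nonzero weights to the final neuron. It computes $g$, and all its neurons are 1-connected. By Example 3 it satisfies Assumption 2.1 with $R\le\operatorname{poly}(d)$. Theorem 3.3 applies.

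*Part 2.* The probability that some task shifts a bias in the first copy is at most
$$Ts_0/s\le T/L\le3s_0L^{-\delta}\le3/s_0=o(1).$$
This event is independent of the keys. Outside it, $g$ and all $T$ tasks can be evaluated from the other keys, the shifts, and oracle access to the first copy's output.

A distinguisher can therefore draw the other keys and the shifts, simulate the learner, and check its prediction on a fresh input. Suppose the oracle is a uniformly random function. Except with negligible probability the fresh input has not been queried, and then $g$ at that input is a uniform bit independent of the prediction. By pseudorandomness, the success probability with the real oracle is at most $\frac12+o(1)$.

*Part 3.* Without shifts, every task is a known multiple of $g$. The same simulation then works for any number of tasks. ∎

## D Distributions That Satisfy Assumption 2.1

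**Lemma D.1.** *Let $S\ge B$, and let $\beta$ be uniform on $[-2S,2S]$. For $\varphi\in C^2([-B,B])$ define*
$$\omega_\varphi(\beta)=4S\varphi''(\beta)\,\mathbf 1_{[-B,B]}(\beta)+4\varphi'(-B)\,\mathbf 1_{[-2S,-S)}(\beta)-4\varphi'(B)\,\mathbf 1_{(S,2S]}(\beta).$$
*Then $\mathbb E\,\omega_\varphi=0$ and $|\omega_\varphi|\le4S\|\varphi\|_{C^2}$. For $|u|\le B$,*
$$\mathbb E[\omega_\varphi(\beta)\sigma(u-\beta)]=\varphi(u)+k_\varphi,$$
*where $k_\varphi$ is linear in $\varphi$ and $|k_\varphi|\le2S\|\varphi\|_{C^2}$. For the identity function, $|\omega_{\rm id}|\le4$ and the formula holds for all $|u|\le S$.*

*Proof.* The mean is $\int_{-B}^B\varphi''+\varphi'(-B)-\varphi'(B)=0$. By Taylor's formula, the first term of $\omega_\varphi$ contributes $\varphi(u)-\varphi(-B)-\varphi'(-B)(u+B)$. For $|u|\le S$, the second contributes $\varphi'(-B)(u+3S/2)$ and the third contributes zero. Thus $k_\varphi=\varphi'(-B)(3S/2-B)-\varphi(-B)$. For the identity, the first term is absent. ∎

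**Example 1.** Use Lemma D.1 with $S=B$, and take
$$c_\varphi(\tau)=\frac{\operatorname{sign}(a_j)\,\omega_\varphi(\beta_j)}{\mathbb E|a_j|},\qquad c^0_\varphi=-k_\varphi.$$
All neurons other than $j$ cancel, because $\omega_\varphi(\beta_j)$ has mean zero.

**Example 2.** For $\beta_j$ uniform on $[-B,B]$,
$$\varphi(u)=\tfrac12\big(\varphi(B)+\varphi(-B)\big)+\mathbb E[B\varphi'(\beta_j)\operatorname{sign}(u-\beta_j)].$$
It suffices to find a bounded weight $\pi_j(G)$ with $\mathbb E[\pi_j(G)G(\xi)]=\xi_j$ for all $\xi\in\{\pm1\}^s$, and to set $c_\varphi(\tau)=B\varphi'(\beta_j)\pi_j(G)$.

The assumption of [1] says that $\mathbb E[G(\xi)G(\xi')]=\mathbf 1\{\xi=\xi'\}$. Under it, take $\pi_j(G)=\sum_\xi\xi_jG(\xi)$, which is at most $2^s$ in absolute value.

For $G(\xi)=\operatorname{sign}(\sum_l\epsilon_l\xi_l)$, we have
$$\mathbb E[\epsilon_jG(\xi)]=\iota\,\xi_j,\qquad\iota=2^{1-s}\binom{s-1}{(s-1)/2}\ge\frac1{\sqrt{2s}}.$$
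Take $\pi_j(G)=\epsilon_j/\iota$.

**Example 3.** In every task, each pre-activation in layer $\ell$ is at most $S_\ell$ in absolute value before its own shift is subtracted. This follows by induction from $3\Gamma S_\ell+B\le S_{\ell+1}$. In particular $|f_\tau|\le1$.

Fix a $\gamma$-connected neuron $j_\ell$ in layer $\ell$, with path $j_\ell,\dots,j_D$. Let $\Pi$ be the product of the weights on this path, so $|\Pi|\ge\gamma^{D-1}$. Let $\mathcal A$ be the event that exactly the biases on the path are shifted, and call the shifts $\beta_\ell,\dots,\beta_D$. Then $\Pr(\mathcal A)\ge s^{-D}/e$. Using Lemma D.1 with $S=S_i$ in layer $i$, define
$$c_\varphi(\tau)=\frac{\mathbf 1_{\mathcal A}\,\operatorname{sign}(a_{j_D})}{\Pr(\mathcal A)\,\Pi\,\mathbb E|a_{j_D}|}\;\omega_\varphi(\beta_\ell)\prod_{i>\ell}\omega_{\rm id}(\beta_i).$$

To compute $\mathbb E[c_\varphi f_\tau]$, condition on $\mathcal A$ and integrate the shifts from the top layer down. At layer $i$, the weight has mean zero. It therefore removes every term that does not depend on $\beta_i$, leaving only the activation of $j_i$.

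If $i>\ell$, Lemma D.1 replaces that activation by its pre-activation plus a constant. This is an affine function of the activations in layer $i-1$, so the argument repeats. At layer $\ell$ no lower bias has been shifted, so the pre-activation is the original $u_{j_\ell}(x)$.

The accumulated coefficient cancels against the denominator, giving
$$\mathbb E[c_\varphi(\tau)f_\tau(x)]=\varphi(u_{j_\ell}(x))+k_\varphi.$$
Hence (1) holds with $c_\varphi^0=-k_\varphi$ and
$$R=4e\,s^DS_D\,(4/\gamma)^{D-1}/\kappa=(sB/\gamma)^{O(D)}/\kappa.\qquad∎$$
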